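\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{White Orbits of Pisot $\beta$-Transformations: Johnson--Lindenstrauss Projections at Sampling Gap One or Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey and Cherkaoui fill a Johnson--Lindenstrauss (JL) matrix with every $g$-th point of a standardized orbit of the map $x\mapsto\beta x \bmod 1$. Their sampling gap $g$ grows like $\log(1/\varepsilon)$, and their logarithmic row count is conditional. We show how far the gap can be lowered when the seed and the two standardizing constants may be chosen. For every Pisot $\beta$, the gap $g=2$ preserves any $N$ given points of $\R^d$ within $1\pm\varepsilon$, with $m=O(\varepsilon^{-2}\log N)$ rows and a seed of $O(md)$ digits. For every $\beta\ge1.6$, including the golden ratio, so does $g=1$. For $1<\beta\le1.5452$, including the plastic number, $g=1$ fails on an explicit point set at a fixed distortion, whatever the seed, the constants and $m$. This determines the least gap for all Pisot numbers but five. With the original constants, a gap depending only on $\beta$ suffices. We use invariant measures under which the sampled orbit is exactly uncorrelated. For the golden ratio this requires a hard-core gas on $\Z$, uncorrelated beyond nearest neighbors, of density $0.309$. The maximal density of such a gas was known to lie between $0.265$ and $0.3287$. We raise the lower bound to $5/16=0.3125$.
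\end{abstract}

\begin{IEEEkeywords}
Johnson--Lindenstrauss, $\beta$-expansion, Pisot numbers, chaotic sensing matrices, whitening, realizability of point processes.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ private} router compares an embedding in $\R^d$ with $N$ public centroids and proves that the comparison was done correctly. A Johnson--Lindenstrauss (JL) projection \cite{jl} shrinks the comparison to $m=O(\varepsilon^{-2}\log N)$ dimensions while keeping squared distances between centroids within $1\pm\varepsilon$. This order is optimal for $\varepsilon\ge\min(N,d)^{-0.49}$ \cite{ln}. Following the chaotic sensing matrices of Yu \emph{et al.} \cite{yu}, Dey and Cherkaoui \cite{dc} read the projection off one orbit of a Pisot $\beta$-transformation, whose seed is found by search and then published.

Neighboring orbit points are correlated, and the correlation biases every measured length. The remedy in \cite{dc} is to keep one point in $g$, with $g$ of order $\log(1/\varepsilon)$. The orbit then has $gmd$ steps, each of which must be reproduced exactly. For seeds typical of the Parry measure this growth is real (Section~\ref{sec:num}). A search, however, need not return a typical seed. We ask for the least gap that any seed can achieve.

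The question leads to the theory of fluids. Let $\bar\rho$ be the supremum of the densities $\rho$ for which a stationary $\{0,1\}$-valued process on $\Z$ has
\begin{equation}\label{eq:gas}
\E\eta_0=\rho,\quad \E\eta_0\eta_1=0,\quad \E\eta_0\eta_k=\rho^2\ \ (k\ge2).
\end{equation}
This hard-core gas was studied by Stillinger and Torquato \cite{st} and is a test case for the realizability of pair correlations \cite{kls}. Caglioti, Kuna, Lebowitz and Speer \cite{ckls} proved $0.265<\bar\rho<0.3287$. Narrowing the interval is stated as an open problem in \cite{cik}, and we know of no later improvement. The golden-ratio map has an uncorrelated orbit at $g=1$ only if \eqref{eq:gas} is solvable at $\rho=0.309\ldots$, which is inside that interval.

We prove four results. First, $\bar\rho\ge5/16$ (Theorem~\ref{thm:gas}), which removes about three quarters of the interval. Second, with suitable standardizing constants and a seed of $O(md)$ digits, $g=1$ attains $m=O(\varepsilon^{-2}\log N)$ for every $\beta\ge1.6$, and $g=2$ does so for every Pisot number (Theorem~\ref{thm:main}). Third, with the constants of \cite{dc} unchanged, a gap depending only on $\beta$ attains the same order (Proposition~\ref{prop:parry}). Fourth, no seed and no constants rescue $g=1$ when $\beta\le1.5452$ (Theorem~\ref{thm:lower}).

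Several tools are borrowed. The description of a chaotic orbit as filtered digits is standard \cite{dw}. Renewal processes with prescribed pair correlations were studied by Costin and Lebowitz \cite{cl}. Thinning and linear inequalities on pair counts are standard in realizability \cite{kls}. Concentration comes from Samson \cite{samson} and Adamczak \cite{adamczak}.

\section{Construction}
Let $\beta>1$ and $Tx=\beta x-\lfloor\beta x\rfloor$ on $[0,1)$. Given a gap $g$, a seed $x_0$ and constants $c\in\R$, $s>0$, put
\[
y_p=T^{pg}x_0,\qquad z_p=(y_p-c)/s,\qquad A_{ij}=z_{(i-1)d+j}.
\]
Here $A\in\R^{m\times d}$. Let $\Phi=A/\sqrt m$ and $S(u)=\norm{\Phi u}_2^2$. In \cite{dc}, $c$ and $s$ are the mean $\bar\mu$ and standard deviation $s_\mu$ of the Parry measure $\mu$ \cite{parry}. We say that $\Phi$ \emph{preserves $C$ within $\varepsilon$} if $|S(u)-1|\le\varepsilon$ for every normalized difference $u$ of two points of $C$. The \emph{least gap} $g^*(\beta)$ is the least $g$ such that every finite set, in every dimension, is preserved within every $\varepsilon>0$ by some choice of $(x_0,c,s,m)$.

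We write $\beta_j$ for the $j$-th smallest Pisot number \cite{dp}. We need the plastic number $\beta_1=1.3247\ldots$, $\beta_4=1.4655\ldots$ and $\beta_7=1.5452\ldots$, which are roots of $x^3-x-1$, $x^3-x^2-1$ and $x^7-x^6-x^5+x^2-1$.

A word $\eta_1\cdots\eta_n$ of nonnegative integers is \emph{admissible} if each tail $\sum_{k\ge1}\eta_{j+k}\beta^{-k}$, $0\le j<n$, is less than $1$. The tails are then the orbit of $\sum_k\eta_k\beta^{-k}$. Conversely, any consecutive digits $\lfloor\beta T^jx\rfloor$ of a point form an admissible word. Cut the digits of $x_0$ into blocks of length $g$, give the block $\eta_1\cdots\eta_g$ the value $\sum_i\eta_i\beta^{g-i}$, and let $B=\beta^g$. The value of block $p\ge0$ is
\begin{equation}\label{eq:filter}
D_p=By_p-y_{p+1}.
\end{equation}
The orbit is thus the output of a one-pole filter, and it is white when the digits have the inverse spectrum.

Call a process \emph{hidden Markov} if it is a function of a stationary, irreducible, aperiodic Markov chain with finitely many states. This class is closed under time reversal and under independent finite randomization at each site. A \emph{source} is a hidden Markov sequence of blocks whose finite stretches are almost surely admissible. It is \emph{whitening} if, for some $s>0$,
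\begin{equation}\label{eq:white}
\Cov(D_0,D_k)=
\begin{cases}
(1+B^2)s^2,&k=0,\\
-Bs^2,&k=1,\\
0,&k\ge2.
\end{cases}
\end{equation}
We then use this $s$, together with
\begin{equation}\label{eq:seed}
c=\frac{\E D_0}{B-1},\qquad x_0=\sum_{p=0}^{md}D_pB^{-p-1}.
\end{equation}

Our main sources come from particles on $\Z$ that carry one of finitely many types. A \emph{flow table} assigns a number $F(t,k,t')\ge0$ to each move from type $t$ to type $t'$ at spacing $k$, so that the total flow $n_t$ out of each type equals the total flow into it. A particle of type $t$ chooses its successor with probabilities $F(t,k,t')/n_t$. The successor receives a weight $w(t,k,t')$. Let $W_p$ be the weight at site $p$, with $W_p=0$ at empty sites.

The move in progress and the position within it form a Markov chain. Since the flows balance, giving each state the probability $F(t,k,t')/L$, with $L=\sum kF(t,k,t')$, makes the chain stationary. Let $v_t(k)$ be the expected weight $k$ sites after a particle of type $t$. Conditioning on the first move gives
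\begin{multline}\label{eq:renew}
n_tv_t(k)=\sum_{t'}F(t,k,t')\,w(t,k,t')\\
+\sum_{j<k}\sum_{t'}F(t,j,t')\,v_{t'}(k-j).
\end{multline}
If $\omega_t$ is the sum of $Fw$ over the moves into $t$, then for $k\ge1$
\begin{equation}\label{eq:palm}
\E W_0=\frac1L\sum_t\omega_t,\qquad \E W_0W_k=\frac1L\sum_t\omega_tv_t(k).
\end{equation}
For a fixed type $t$ we write $f_k=\sum_{t'}F(t,k,t')$ and $R_k=\sum_{j\ge k}f_j$.

\section{Theory}
Probabilities are over the source, and the centroid set is fixed before the seed is drawn.

\begin{lemma}[A whitening source gives a JL matrix]\label{lem:jl}
For every whitening source there is a constant $K$ such that, with the choice \eqref{eq:seed}, for all $d$, all unit $u\in\R^d$, all $\varepsilon\in(0,1)$ and all $m\ge K\varepsilon^{-2}$,
\[
\Pr(|S(u)-1|>\varepsilon)\le2e^{-m\varepsilon^2/K}.
\]
\end{lemma}
\begin{proof}
A random vector $X$ has \emph{convex concentration with constant $K_0$} if $\Pr(|f(X)-\E f(X)|>t)\le2e^{-t^2/K_0^2}$ for all convex $1$-Lipschitz $f$ and all $t>0$. We use two published results.

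(i) \cite[Cor.~4]{samson} A vector $X\in[0,1]^n$ has convex concentration with constant $O(\norm{\Gamma}_{\mathrm{op}})$. Here $\Gamma$ is upper triangular with unit diagonal, and $\Gamma_{ij}^2$ is the largest total variation distance between the laws of $(X_j,\dots,X_n)$ given two histories $(X_1,\dots,X_i)$ that differ in the last entry.

(ii) \cite[Thm.~2.3]{adamczak} If $X$ is centered and has convex concentration with constant $K_0$, then for every matrix $M$ the form $X^{\top}MX$ deviates from its mean by $t$ or more with probability at most
\[
2\exp\Big(-c_0\min\Big\{\frac{t^2}{K_0^4\norm{M}_{F}^2},\frac{t}{K_0^2\norm{M}_{\mathrm{op}}}\Big\}\Big),
\]
where $c_0>0$ is absolute.

Put $Y_p=\sum_{k\ge0}D_{p+k}B^{-k-1}$, which lies in $[0,1]$ and has mean $c$. By \eqref{eq:white} the spectral density of $D$ is $s^2|B-e^{i\theta}|^2$, and the filter has response $1/(B-e^{i\theta})$. Hence $Z=((Y_p-c)/s)_{p=1}^{md}$ is centered with identity covariance.

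Given any history up to time $i$, the law of $(D_j,\dots,D_n)$ is a mixture of its laws given the hidden state at time $i$. So $\Gamma_{ij}$ decays geometrically in $j-i$, and (i) applies to $(D_1,\dots,D_n)/B$ with a constant independent of $n$. The filter has operator norm at most $1/(B-1)$, and its truncations converge uniformly. Thus $Z$ has convex concentration with a constant independent of $md$.

Apply (ii) to $M=m^{-1}I_m\otimes uu^{\top}$, which has trace $1$ and $\norm{M}_F^2=\norm{M}_{\mathrm{op}}=1/m$. For large $K$ we get $|Z^{\top}MZ-1|\le\varepsilon/2$ outside an event of the stated probability. Finally, $y_p=Y_p-B^{p-md-1}Y_{md+1}$, so
\[
\big|\sqrt{S(u)}-\sqrt{Z^{\top}MZ}\big|\le\frac{\norm{z-Z}_2}{\sqrt m}\le\frac1{s\sqrt{m(B^2-1)}}.
\]
For large $K$ this is at most $\varepsilon/8$, which gives $|S(u)-1|\le\varepsilon$.
\end{proof}
Whiteness removes the bias that the growing gap was meant to suppress. The difficulty is that small slopes forbid nearby nonzero digits. The relevant quantity is
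\[
\kappa(B)=\frac{B}{1+B+B^2},
\]
which decreases from $1/3$ as $B$ increases from $1$.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose a source has $\E D_0=a>0$, $\E D_0D_1=0$, $\E D_0D_k=a^2$ for $k\ge2$, and $a^2/\E D_0^2\ge\kappa(B)$. Then a whitening source exists for the same $\beta$ and $g$.
\end{lemma}
\begin{proof}
Keep each block independently with probability $\lambda=\kappa(B)\E D_0^2/a^2$, and otherwise replace it by zeros. This lowers all tails, so admissibility is kept. The new covariance is $-\lambda^2a^2$ at lag $1$ and zero at larger lags. The new variance is $\lambda\E D_0^2-\lambda^2a^2=\lambda^2a^2(1+B^2)/B$. So \eqref{eq:white} holds with $s=\lambda a/\sqrt B$.
\end{proof}
At $g=1$ and $\beta$ at most the golden ratio, there is no other way to a white orbit. The digits are then binary with no adjacent ones, and a white invariant measure satisfies \eqref{eq:white} by \eqref{eq:filter}. Its digit density $\rho$ obeys $\rho^2=\beta s^2$ and $\rho-\rho^2=(1+\beta^2)s^2$. Its digits therefore solve \eqref{eq:gas} with $\rho=\kappa(\beta)$, which is $0.309\ldots$ at the golden ratio.

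\begin{table}[tb]
\caption{The gas of density $5/16$. Each triple lists the flows to types $0,1,2$. The three columns are multiplied by $14$, $17$ and $29$. All weights are $1$.}
\label{tab:one}
\centering\footnotesize
\begin{tabular}{@{}cccc@{}}
\toprule
Spacing & From type $0$ & From type $1$ & From type $2$\\
\midrule
2 & -- & $(16,0,0)$ & $(0,32,0)$\\
3 & $(20,0,0)$ & $(6,0,14)$ & $(0,0,20)$\\
4 & $(0,1,19)$ & $(2,1,17)$ & $(3,3,6)$\\
5 & $(5,0,15)$ & $(3,0,5)$ & --\\
6 & $(0,3,1)$ & -- & --\\
\midrule
Total & $(25,4,35)$ & $(27,1,36)$ & $(3,35,26)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[A hard-core gas of density $5/16$]\label{thm:gas}
There is a hidden Markov process that satisfies \eqref{eq:gas} with $\rho=5/16$. Its finite words are admissible for every $\beta\ge1.6$.
\end{theorem}
\begin{proof}
Use Table~\ref{tab:one}. Each column sums to $64$, and the flows balance because
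\begin{multline*}
14\,(25,4,35)+17\,(27,1,36)+29\,(3,35,26)\\
=64\,(14,17,29).
\end{multline*}
All types communicate, and type $0$ returns to itself at spacings $3$ and $5$. So the chain is irreducible and aperiodic. We have $L=14\cdot264+17\cdot212+29\cdot172=12288$, so the density is $60\cdot64/L=5/16$.

We claim that
\[
v_t(1)=0,\qquad v_t(2)=t/4,\qquad v_t(k)=5/16\quad(k\ge3).
\]
For $k\le3$ this is read from the table. Fix a column, omit its multiplier, and let $M_j=\sum_{t'}t'F(t,j,t')$. By \eqref{eq:renew}, the induction step at $k=j+2\ge4$ requires
\[
20=f_{j+2}+\tfrac14M_j+\tfrac5{16}(64-R_j),
\]
that is, $16f_{j+2}+4M_j=5R_j$. For $j=2,3,\dots$ both sides equal
\begin{align*}
&320,\ 320,\ 220,\ 120,\ 20&&\text{for type }0,\\
&320,\ 240,\ 140,\ 40&&\text{for type }1,\\
&320,\ 160,\ 60&&\text{for type }2,
\end{align*}
and both vanish afterwards. This proves the claim. The average of $v_t(2)$ over particles is $(17+2\cdot29)/(4\cdot60)=5/16$. Now \eqref{eq:palm} gives \eqref{eq:gas}.

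For admissibility it suffices to treat $\beta=1.6$. For a particle in a finite word, let $H$ be the sum of $\beta^{-k}$ over the distances $k\ge0$ to itself and to all later particles. We show by backward induction that $H\le4/3$, $1.53$, $1.598$ for types $0$, $1$, $2$. The last particle has $H=1$. For the moves $0\to0$ at spacing $3$, and $1\to0$ and $2\to1$ at spacing $2$, the step follows from
\begin{gather*}
1+\tfrac43\beta^{-3}<\tfrac43,\qquad 1+\tfrac43\beta^{-2}<1.53,\\
1+1.53\,\beta^{-2}<1.598.
\end{gather*}
The other moves from type $0$ give $H\le1+1.6\beta^{-4}<4/3$. The other moves from types $1$ and $2$ give $H\le1+1.6\beta^{-3}<1.53$. Every tail is therefore at most $1.598/\beta<1$.
\end{proof}
The type of a particle changes the expected occupation two sites ahead and at no other site. The infinitely many conditions in \eqref{eq:gas} thus reduce to one condition on the mean type.

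The plastic number forces the ones to be at least five places apart. Two blocks of length two at spacing two can then both be nonzero only in the pattern $10\,00\,01$. The next gas gives the two ends of such a pair different weights.

\begin{table}[tb]
\caption{The weighted gas. All decimals are exact. The moves $P\to Q$ and $P\to O$ at spacing $2$ have weights $1.3$ and $1.324$. All other weights are $1$.}
\label{tab:two}
\centering\footnotesize
\begin{tabular}{@{}ccrrrr@{}}
\toprule
From & Spacing $k$ & To $P$ & To $Q$ & To $O$ & $f_k$\\
\midrule
$P$ & 2 & 0 & 52 & 100 & 152\\
 & 3 & 48 & 0 & 0 & 48\\
 & 4 & 62.48 & 32.4896 & 5.0304 & 100\\
\midrule
$Q$ & 3 & 70.2 & 23.304 & 0.096 & 93.6\\
 & 4 & 30 & 15.6 & 1.2 & 46.8\\
\midrule
$O$ & 3 & 34.2 & 0.184 & 2.816 & 37.2\\
 & 4 & 34 & 3.2 & 0 & 37.2\\
 & 5 & 3.64 & 8.6928 & 2.0672 & 14.4\\
 & 6 & 8 & 0 & 0 & 8\\
 & 7 & 9.48 & 4.9296 & 0.3904 & 14.8\\
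\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[A weighted gas]\label{lem:two}
Table~\ref{tab:two} defines a hidden Markov process with $\E W_0=1/3$, $\E W_0W_1=0$ and $\E W_0W_k=1/9$ for $k\ge2$. Particles of weight $1$ contribute $2/9$ to $\E W_0$.
\end{lemma}
\begin{proof}
The flows out of $P,Q,O$ total $300$, $140.4$, $111.6$, and so do the flows into them. All types communicate, and $P$ returns to itself at spacings $3$ and $4$. We have $L=848+468+484=1800$ and $(\omega_P,\omega_Q,\omega_O)=(300,156,144)$. Hence $\E W_0=1/3$. The moves of weight $1$ have total flow $400$, which gives the contribution $2/9$.

From the table, $v_t(1)=0$ and
\[
\big(3v_t(2),\,3v_t(3)\big)=(2,\,0.48),\quad(0,\,2),\quad(0,\,1)
\]
for $t=P,Q,O$. We claim that $v_t(k)=1/3$ for $k\ge4$. Fix $t$, and let $p_j$ and $q_j$ be its flows to $P$ and $Q$ at spacing $j$. By \eqref{eq:renew}, the induction step at $k$ is equivalent to
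\[
3f_k+2p_{k-2}+q_{k-3}-0.52\,p_{k-3}=R_{k-2}.
\]
For $k=4,5,\dots$ both sides equal
\begin{align*}
&300,\ 148,\ 100,\ 0&&\text{for }P,\\
&140.4,\ 140.4,\ 46.8,\ 0&&\text{for }Q,\\
&111.6,\ 111.6,\ 74.4,\ 37.2,\ 22.8,\ 14.8,\ 0&&\text{for }O,
\end{align*}
and all terms vanish afterwards. This proves the claim. The sum $\sum_t\omega_tv_t(k)$ is now $200$ at $k=2$, is $48+104+48=200$ at $k=3$, and is $600/3=200$ at $k\ge4$. Apply \eqref{eq:palm}.
\end{proof}

\begin{theorem}[Gap one or two suffices]\label{thm:main}
Suppose that (a) $\beta\ge1.6$ and $g=1$, or (b) $\beta\ge\beta_1$ and $g=2$. There are constants $c,s,K$ and a source, all depending only on $\beta$ and $g$, with the following property. For every set $C$ of $N\ge2$ points in $\R^d$, every $\varepsilon\in(0,1)$ and every $m\ge K\varepsilon^{-2}\ln(2N^2)$, the seed \eqref{eq:seed} preserves $C$ within $\varepsilon$ with probability at least $1/2$. The seed has $g(md+1)$ digits, each $0$ or $1$.
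\end{theorem}
\begin{proof}
By Lemma~\ref{lem:jl} and a union bound over pairs, it suffices to find a whitening source with binary digits.

(a) Since $\kappa(\beta)\le\kappa(1.6)=40/129<5/16$, Lemma~\ref{lem:thin} applies to the process of Theorem~\ref{thm:gas}.

(b) Read the process of Lemma~\ref{lem:two} backwards. Write the block $00$ at an empty site and $01$ at a particle of weight $1$. At a particle of weight $w>1$, independently write $10$ with probability $w/\beta$ and $00$ otherwise. This is possible because $w\le1.324<\beta_1$. The blocks $01$ and $10$ have values $1$ and $\beta$, so the conditional mean of each block value is the weight at its site.

A particle of type $P$ always has weight $1$. A move of spacing $2$ therefore goes from weight $1$ to a larger weight, and after reversal it reads $10\,00\,01$ or $00\,00\,01$. Spacings of $3$ or more also leave the ones at least five places apart. So every tail is less than $\beta^{-1}/(1-\beta^{-5})$. This is at most $1$, because $\beta^5-\beta^4-1=(\beta^3-\beta-1)(\beta^2-\beta+1)\ge0$. The blocks thus form a source.

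By Lemma~\ref{lem:two}, $\E D_0=1/3$, $\E D_0D_1=0$, $\E D_0D_k=1/9$ for $k\ge2$, and $\E D_0^2=(2+\beta)/9$. Lemma~\ref{lem:thin} applies because
\[
\frac1{\kappa(\beta^2)}-(2+\beta)=\frac{(\beta-1)(\beta^3-\beta-1)}{\beta^2}\ge0.\qedhere
\]
\end{proof}
Part (b) covers every Pisot number, since $\beta_1$ is the smallest. The row count needs no concentration hypothesis, because the seed is drawn from a finite-state source. The theorem does change $c$ and $s$. Keeping their original values costs only a constant in the gap.

\begin{proposition}[The original standardization]\label{prop:parry}
For every $\beta>1$ there is $g_0(\beta)$ such that each $g\ge g_0(\beta)$ admits a whitening source with $c=\bar\mu$ and $s=s_\mu$. Hence the matrix of \cite{dc}, with a suitable seed, preserves any $N$ given points within $\varepsilon$ using $m=O_{\beta,g}(\varepsilon^{-2}\log N)$ rows.
\end{proposition}
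\begin{proof}
The point $(\bar\mu,\bar\mu^2+s_\mu^2)$ is the $\mu$-average of $(x,x^2)$. It is interior to the convex hull of this arc, since $\mu$ has no atoms and a line meets the arc at most twice. Points with finite expansions are dense in $[0,1)$. So there is a finite set $E$ of them for which the convex hull of $\{(x,x^2):x\in E\}$ contains a neighborhood $U$ of that point.

Let $\ell$ bound the lengths of these expansions, and let $h<1$ bound their tails. Pad each expansion with zeros to a block of length $g$. If $h+\beta^{\ell-g}\le1$, backward induction on the blocks shows that every concatenation is admissible. The block of $x$ has value $Bx$.

Let $\xi_p$ be independent uniform signs and $a=\bar\mu(1-1/B)$. Given the signs, choose $X_p\in E$ independently, by a law depending only on $(\xi_p,\xi_{p+1})$, with
\begin{align*}
\E[X_p\mid\xi]&=a+s_\mu B^{-1/2}(\xi_p-\xi_{p+1}),\\
\E[X_p^2\mid\xi]&=a^2+s_\mu^2(1+B^{-2}).
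\end{align*}
For large $g$ these pairs of moments lie in $U$, so such laws exist. Then $D_p=BX_p$ is hidden Markov, has mean $(B-1)\bar\mu$, and satisfies \eqref{eq:white} with $s=s_\mu$. Apply Lemma~\ref{lem:jl} and a union bound.
\end{proof}

\section{Why Small Slopes Need a Gap}\label{sec:lower}
At $g=1$ the vector $b_j=\beta e_j-e_{j+1}$ reads one digit from each row of $A$, by \eqref{eq:filter}. Preserving the distances between these vectors forces the ones to occur in many pairs at every distance $k\ge2$. Small slopes cannot supply that many.

\begin{lemma}[Pairs are scarce]\label{lem:pairs}
Let $1<\beta\le\beta_7$. An admissible word is binary and has no adjacent ones. If it has $\nu_0$ ones and $\nu_k$ pairs of ones at distance $k$, then
\begin{equation}\label{eq:pairs}
3\nu_2+3\nu_3+3\nu_4+2\nu_5+\nu_6+2\nu_7+2\nu_8\le5\nu_0.
\end{equation}
\end{lemma}
\begin{proof}
Digits are less than $\beta<2$. Let $h_i$ be the distance from the $i$-th one to the next, with $h_{\nu_0}=\infty$. Multiplying the polynomial of $\beta_7$ by $x^4+x^2+1$ gives $x^{11}-x^{10}-x^8-x^5-1$. Hence
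\[
\beta^{-1}+\beta^{-3}+\beta^{-6}+\beta^{-11}\ge1.
\]
Since $\beta<1.55$, also $\beta^{-1}+\beta^{-2}>1$ and $\beta^{-1}+\beta^{-3}+\beta^{-5}>1$. Admissibility therefore excludes the spacing $1$, the consecutive spacings $(2,2)$, and the consecutive spacings $(2,3,k)$ with $k\le5$.

Let $\alpha(k)$ be the coefficient of $\nu_k$ on the left of \eqref{eq:pairs}, with $\alpha(k)=0$ for $k>8$. Two consecutive spacings sum to at least $5$, and four to at least $10$. The only triples with sum at most $8$ are $(3,3,2)$, $(2,4,2)$ and $(3,2,3)$, and each contributes $2$. Define the nonnegative slacks
\[
\sigma_i=3-\alpha(h_i),\qquad \tau_i=2-\alpha(h_i+h_{i+1}),
\]
with $\tau_{\nu_0}=2$. Then \eqref{eq:pairs} says that the total slack is at least twice the number of these triples.

Charge each triple to the index $i$ of its last spacing $2$. Each index with $h_i=2$ collects slack on its right as follows.
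\begin{itemize}
\item If $h_{i+1}=4$, it takes $\tau_i=1$.
\item If $h_{i+1}\ge5$, it takes $\sigma_{i+1}\ge1$.
\item If $h_{i+1}=3$, then $h_{i+2}\ge6$, and it takes $\tau_{i+1}+\sigma_{i+2}\ge3$.
\end{itemize}
A triple $(3,2,3)$ is charged to $i$ only in the third case. After paying for it, $i$ has at least $1$ left in every case. At most one of $(3,3,2)$ and $(2,4,2)$ ends at $i$. If one does, $i$ also takes the slack $1$ of its pair $(3,3)$ or $(4,2)$, and pays for it.

No slack is taken twice. The pairs used have the four distinct forms $(2,4)$, $(3,{\ge}6)$, $(3,3)$ and $(4,2)$, and the form and position of a pair determine $i$. A slack $\sigma_j$ is taken by $i=j-1$ only if $h_{j-1}=2$, and by $i=j-2$ only if $h_{j-1}=3$.
\end{proof}

\begin{theorem}[No seed works at gap one]\label{thm:lower}
Let $g=1$, and let $x_0$, $c$, $s$ and $m$ be arbitrary.
(a) If $1<\beta\le\beta_4$, then $\Phi$ does not preserve $\{b_1,b_2,b_3,b_4\}\subset\R^5$ within $0.18$.
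(b) If $1<\beta\le\beta_7$ and $n=10^4$, then $\Phi$ does not preserve $\{b_1,\dots,b_n\}\subset\R^{n+1}$ within $10^{-4}$.
\end{theorem}
\begin{proof}
By \eqref{eq:filter}, a row of $A$ has inner product $(\eta_j-(\beta-1)c)/s$ with $b_j$, where $\eta_1\eta_2\cdots$ is an admissible word depending on the row. Also $\norm{b_j-b_{j+k}}_2^2$ equals $2(1+\beta+\beta^2)$ for $k=1$ and $2(1+\beta^2)$ for $k\ge2$. Write $\kappa=\kappa(\beta)$, and let $\langle\cdot\rangle$ denote the sum over rows divided by $2(1+\beta+\beta^2)ms^2$. Since $\eta_j\eta_{j+1}=0$, preservation within $\varepsilon$ implies, for $k\ge2$,
\begin{gather}
1-\varepsilon\le\langle\eta_j+\eta_{j+1}\rangle\le1+\varepsilon,\label{eq:near}\\
\langle\eta_j+\eta_{j+k}-2\eta_j\eta_{j+k}\rangle\le(1-\kappa)(1+\varepsilon).\label{eq:far}
\end{gather}

(a) Here $\beta^{-1}+\beta^{-3}\ge1$, so $\eta_j\eta_{j+2}=0$. The quantity $\langle\eta_1+\eta_2+\eta_3+\eta_4\rangle$ is at least $2(1-\varepsilon)$ by \eqref{eq:near} and at most $2(1-\kappa)(1+\varepsilon)$ by \eqref{eq:far}. Since $\kappa\ge\kappa(\beta_4)>0.317$, we get $\varepsilon\ge\kappa/(2-\kappa)>0.18$.

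(b) By \eqref{eq:near}, $2\langle\nu_0\rangle\le n(1+\varepsilon)$, and any $n-k$ consecutive terms $\langle\eta_j\rangle$ sum to at least $(n-k-1)(1-\varepsilon)/2$. Summing \eqref{eq:far} over $j$ gives, for $2\le k\le8$,
\[
2\langle\nu_k\rangle\ge(n-k)(\kappa-2\varepsilon)-1\ge n(\kappa-2\varepsilon)-4.
\]
The coefficients on the left of \eqref{eq:pairs} sum to $16$. Applying \eqref{eq:pairs} to every row therefore yields
\[
n(16\kappa-5-37\varepsilon)\le64.
\]
But $16\kappa\ge16\kappa(1.546)>5.011$. At $n=10^4$ and $\varepsilon=10^{-4}$ the left side exceeds $73$, a contradiction.
\end{proof}
The obstruction holds in each row separately, so neither more rows nor a longer search can remove it. Together with Theorem~\ref{thm:main} it gives
\[
g^*(\beta)=2\quad(\beta_1\le\beta\le\beta_7),\qquad g^*(\beta)=1\quad(\beta\ge1.6).
\]
By the Dufresnoy--Pisot list of the Pisot numbers below the golden ratio \cite{dp}, exactly five lie strictly between $\beta_7$ and $1.6$. They are approximately $1.5618$, $1.5701$, $1.5737$, $1.5900$ and $1.5912$. For these we prove only $g^*\le2$.

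\subsubsection*{Deployment path} Once the centroids are fixed, one runs the chain of Table~\ref{tab:one} or~\ref{tab:two} for $md+1$ sites, forms and thins the blocks, and tests all pairs. At most two trials are needed on average. The digit word is then published. It specifies the seed and all orbit points exactly, as elements of $\Z[1/\beta]$. Its length is linear in the size of the matrix, and we make no claim about shorter seeds.

\section{Numerical Results}\label{sec:num}
The values in this section come from closed formulas. No simulation is used.

We first quantify the cost of a typical seed for the golden ratio. Under the Parry measure the digits form a two-state Markov chain with second eigenvalue $-\beta^{-2}$. By \eqref{eq:filter}, the orbit has an autoregressive spectrum with poles $\beta^{-1}$ and $-\beta^{-2}$. Its autocorrelation is therefore
\[
r_k=\Big(1-\frac1{2\beta}\Big)\beta^{-k}+\frac1{2\beta}\big(-\beta^{-2}\big)^k\ge\tfrac12\beta^{-k}.
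\]
For $u=(e_1+e_2)/\sqrt2$ the bias of $S(u)$ is exactly $r_g$. A bias of at most $0.01$ thus needs $g\ge9$, whereas the white orbit uses $g=1$ at every accuracy.

The new constants are simple. For the golden ratio at $g=1$, Lemma~\ref{lem:thin} and \eqref{eq:seed} give $c=1/2$ and $z_p=\beta^{3/2}(2y_p-1)$. For the plastic number at $g=2$ no thinning is needed, and $z_p=3\beta y_p-\beta^2$. The control $\beta=\sqrt2$ of \cite{dc} also has least gap $2$. The experiments in \cite{dc} do not distinguish these three maps statistically, but the least gap does. Table~\ref{tab:sota} collects the guarantees.

\begin{table}[tb]
\caption{Guarantees for $N$ fixed points. Implied constants depend on $\beta$. The starred bound assumes a concentration hypothesis.}
\label{tab:sota}
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lcccc@{}}
\toprule
Result & Slope & $(c,s)$ & Gap & Rows\\
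\midrule
\cite{dc} & Pisot & Parry & $O(\log\frac1\varepsilon)$ & $O(\varepsilon^{-2}\log N)^{*}$\\
Prop.~\ref{prop:parry} & $\beta>1$ & Parry & $g_0(\beta)$ & $O(\varepsilon^{-2}\log N)$\\
Thm.~\ref{thm:main}(b) & $\beta\ge\beta_1$ & chosen & $2$ & $O(\varepsilon^{-2}\log N)$\\
Thm.~\ref{thm:main}(a) & $\beta\ge1.6$ & chosen & $1$ & $O(\varepsilon^{-2}\log N)$\\
Thm.~\ref{thm:lower} & $\beta\le\beta_7$ & any & $1$ & no $m$ suffices\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The growth of the sampling gap with the accuracy comes from the choice of a typical seed. With a chosen seed and standardization, every Pisot map gives a JL projection with $O(\varepsilon^{-2}\log N)$ rows at gap two. Gap one suffices for all $\beta\ge1.6$ and is impossible for the seven smallest Pisot numbers. The same construction narrows the maximal density of the hard-core gas to $0.3125\le\bar\rho<0.3287$. The exact value of $\bar\rho$ and the least gap of the five remaining Pisot numbers are open.

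\end{document}
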